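\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Sharp Bounds on the Size of Faintly Constrained Filters for Finite Permutation Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group convolutional layer can be described by a kernel on the base space or by a filter on the group. Fluhr showed that filters need only be equivariant under conjugation. When certain equivariant sections exist, this allows kernels to be lifted to filters of small support. We determine how small the support can be made for finite transitive permutation groups, without assuming such sections. Summation over the $d$ neighbors in an odd graph, with its full symmetry group, requires exactly $d!$ non-zero filter entries. For this operation we also find the trade-off between depth and filter size, up to a factor $1+2/d$. For primitive groups on at most $n$ points the worst case is $n^{(1/2+o(1))\log_2\log_2 n}$ entries, and using the classification of finite simple groups we determine it up to a power of $\log n$. For transitive groups on at most $n$ points the worst case is $n!/((e+o(1))\ln n)^n$.
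\end{abstract}

\section{Introduction}

The networks of \citet{CW} are built from cross-correlations with a filter defined on a group $G$. When features live on a $G$-space with stabilizer $H$, the filter has to be constrained. \citet{KT} and \citet{CGW} require invariance or equivariance under $H$ on both sides. For finite $G$, a layer that reads $d$ points then has a filter with $d|H|$ non-zero entries. \citet{F} requires only equivariance under conjugation. Besides admitting some non-compact stabilizers, this \emph{faint} constraint leaves room to shrink the support of a filter \citep[Sections 4.1 and 4.2]{F}. For finite $G$, the lifting construction of that paper can be arranged to produce just $d$ entries. However, it assumes equivariant maps $\theta$ that select a group element leading from one point to another.

We ask how many non-zero entries are needed without this assumption, and we call their number the \emph{size} of the filter. Throughout, $G$ is a finite transitive permutation group. In Section~\ref{sec:size} we reduce the question to one about conjugacy classes. In Section~\ref{sec:subsets} we answer it exactly for symmetric groups acting on subsets. In particular, the adjacency operator of the odd graph of valency $d$ needs a filter of size $d!$. Theorem~\ref{thm:depth} shows how much of this can be saved by using several layers of any width.

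Our main results concern the worst case over all kernels and all groups on at most $n$ points. For bi-equivariant filters this is $n!$, even among primitive groups. Under the faint constraint, the worst case among primitive groups drops to
\[
\ell!\;e^{2\sqrt{\ell}}\,\ell^{O(1)}=n^{(1/2+o(1))\log_2\log_2 n},
\]
where $\ell$ is the least integer with $\binom{2\ell}{\ell}\ge n$ (Theorem~\ref{thm:primitive}). So no polynomial bound is possible. Moreover, Theorem~\ref{thm:magnitude} gives the logarithm of the necessary size up to a constant factor for every primitive group. Among all transitive groups the worst case is
\[
\frac{n!}{((e+o(1))\ln n)^n}
\]
(Theorem~\ref{thm:transitive}), and in the examples attaining it, depth does not help. The upper bounds for primitive groups rely on the classification of finite simple groups. The other bounds do not.

The maps $\theta$ correspond to transversals of $H$ that are invariant under conjugation by $H$. Such transversals occur in loop theory, see \citet{O}. Here we measure how far a group can be from having one. Conjugation-invariant weights also appear in the permutant measures of \citet{BBBFQ}. Those are defined on all permutations of the base space and are invariant under all of $G$, so they are different objects. Our treatment of primitive groups follows the strategy by which \citet{C} bounded their orders. We know of no earlier superpolynomial lower bound on the size of faintly constrained filters.

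\section{Sizes of Filters}
\label{sec:size}

A small example shows the obstruction. The group $S_5$ acts on the Petersen graph, whose vertices are the $2$-subsets of $\{1,\dots,5\}$, adjacent when disjoint. Let $b=\{1,2\}$. We would like to write
\[
f(\{3,4\})+f(\{3,5\})+f(\{4,5\})=\sum_{x\in S_5}\omega(x)f(x.b)
\]
with $\omega$ invariant under conjugation by the stabilizer of $b$. If $x.b=\{3,4\}$, then $x^{-1}(3\,4)x=(1\,2)$, so $x$ does not commute with $(3\,4)$. Hence $x$ and its conjugate by $(3\,4)$ are distinct, have the same weight, and lead to the same neighbor. Thus $\omega$ has at least six non-zero entries. The weight $1/2$ on the six permutations $(1\,i)(2\,j)$ with distinct $i,j\in\{3,4,5\}$ attains this. The bi-invariant filter has $36$ entries.

\subsection{Generalization to Transitive Actions}

Let $G\le\Sym(B)$ be transitive on a finite set $B$. Its \emph{degree} is $|B|\ge2$. We fix $b\in B$ and put $H=G_b$. For $x\in G$ we write $x^H=\{hxh^{-1}\mid h\in H\}$, and $C_H(x)$ for the centralizer of $x$ in $H$.

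We recall the notions of \citet[Sections 2.3 and 3]{F}, using counting measures. Let $E$ and $F$ be $G$-equivariant real vector bundles over $B$. A \emph{filter} $\omega$ and an \emph{equivariant kernel} $\kappa$ are families of linear maps $\omega(x,c)\colon E_c\to F_c$ and $\kappa(c',c)\colon E_{c'}\to F_c$, where $x\in G$ and $c,c'\in B$, such that
\begin{align}
\omega(gxg^{-1},g.c)(g.v)&=g.\omega(x,c)(v),\label{eq:omega}\\
\kappa(g.c',g.c)(g.v)&=g.\kappa(c',c)(v)\label{eq:kappa}
\end{align}
for all $g\in G$. They act equivariantly on sections $f$ of $E$ by
\begin{align*}
(\omega\star f)(c)&=\sum_{x\in G}\omega(x,c)\big(x^{-1}.f(x.c)\big),\\
T_\kappa(f)(c)&=\sum_{c'\in B}\kappa(c',c)(f(c')).
\end{align*}
We say that $\omega$ \emph{lifts} $\kappa$ if these operators coincide. By equivariance and transitivity, this holds iff
\begin{equation}
\label{eq:lift}
\kappa(c,b)(v)=\sum_{x:\;x.b=c}\omega(x,b)(x^{-1}.v)
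\quad\text{for all }c\in B,\ v\in E_c.
\end{equation}
The \emph{size} of $\omega$ is $|\supp\omega(-,b)|$. The \emph{receptive field} of $\kappa$ is the $H$-invariant set $\supp\kappa(-,b)$.

\begin{definition}[Covers]
A \emph{cover} of an $H$-invariant set $R\subseteq B$ is a set $\Omega\subseteq G$ that is invariant under conjugation by $H$ and satisfies $\Omega.b\supseteq R$. We write $s(R)$ for the least cardinality of a cover of $R$, and we put $s(G)=s(B)$.
\end{definition}

If $x.b=c$, then $x^H.b=H.c$ and $C_H(x)\le H_c$. Therefore
\begin{equation}
\label{eq:classes}
s(R)=\sum_{O}\ \min_{x.b\in O}|x^H|
\qquad\text{and}\qquad
|x^H|=|H.c|\cdot[H_c:C_H(x)],
\end{equation}
where $O$ runs over the $H$-orbits in $R$.

\begin{proposition}
\label{prop:size}
For an equivariant kernel $\kappa$ with receptive field $R$, the least size of a filter lifting $\kappa$ is $s(R)$.
\end{proposition}

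\begin{proof}
By \eqref{eq:omega} and \eqref{eq:lift}, the set $\supp\omega(-,b)$ is a cover of $R$ for any lift $\omega$. Conversely, let $\Omega$ be a cover of $R$. The function $w(c)=|\{x\in\Omega\mid x.b=c\}|$ is $H$-invariant. Set
\[
\omega(x,b)(v)=\frac{\kappa(x.b,b)(x.v)}{w(x.b)}\quad\text{for }x\in\Omega,
\]
and $\omega(x,b)=0$ otherwise. By \eqref{eq:kappa} we have $\omega(hxh^{-1},b)(h.v)=h.\omega(x,b)(v)$ for $h\in H$. So \eqref{eq:omega} extends $\omega(-,b)$ unambiguously to a filter. It satisfies \eqref{eq:lift} and has size at most $|\Omega|$.
\end{proof}

Thus $s(G)$ is the least size that suffices for all equivariant kernels. It is already needed for the constant scalar kernel, that is, for global sum pooling.

\subsection{Comparison to Earlier Lifts}

The bi-equivariant lift uses the cover $\{x\mid x.b\in R\}$, of cardinality $|R||H|$. The lifts of \citet[Section 4.4]{F} require maps $\theta$, defined on invariant sets of pairs that cover $\supp\kappa$, with
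\[
\theta(c',c).c=c'\qquad\text{and}\qquad\theta(g.c',g.c)=g\,\theta(c',c)\,g^{-1}.
\]
Then $\theta(c,b)$ centralizes $H_c$, so $s(R)=|R|$ by \eqref{eq:classes}. Conversely, a cover of cardinality $|R|$ contains exactly one element leading to each $c\in R$, and this defines such a map $\theta$. So the maps $\theta$ exist precisely when $s(R)=|R|$, whether or not a partition of unity is used.

\begin{remark}
\begin{enumerate}[(i)]
\item Our lower bounds persist if $G$ is replaced by a discrete group that acts through a surjection onto $G$. Indeed, the support of a lift still projects to a cover.
\item The size counts the terms of a cross-correlation, which in general is not the number of free parameters. The two are proportional when $E_b$ is the regular representation of $H$. Then $\Hom(E_c,F_b)$ is a multiple of the regular representation for every subgroup of $H_c$. So the filters supported in an invariant set $\Omega$ form a space of dimension $|\Omega|\dim F_b$, whereas the kernels supported in $R$ form a space of dimension $|R|\dim F_b$.
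\end{enumerate}
\end{remark}

\section{Actions on Subsets}
\label{sec:subsets}

Let $G=S_m$ act on the set $B$ of $k$-subsets of $\{1,\dots,m\}$, where $1\le k<m/2$. This action is primitive and preserves the metric $\partial(b,c)=|c\setminus b|$. The $H$-orbits are the spheres $O_j=\{c\mid\partial(b,c)=j\}$ for $0\le j\le k$, and $|O_j|=\binom kj\binom{m-k}j$.

\begin{lemma}
\label{lem:subsets}
We have $s(O_j)=j!\,|O_j|$. In particular, $s(G)$ equals
\[
M(m,k):=\sum_{j=0}^k\binom kj\binom{m-k}j\,j!\ \le\ k!\binom mk.
\]
\end{lemma}

\begin{proof}
Let $x.b=c\in O_j$. The group $\Sym(c\setminus b)$ has order $j!$ and lies in $H_c$. If one of its elements $h$ commutes with $x$, then $h=x^{-1}hx$ is also supported in $x^{-1}(c)=b$, so $h=1$. Hence $|x^H|\ge j!\,|O_j|$ by \eqref{eq:classes}. Equality is attained by the products of $j$ disjoint transpositions, each exchanging a point of $b$ with a point outside $b$. These form a single class of cardinality $j!\,|O_j|$.
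\end{proof}

\subsection{Odd Graphs and Deep Networks}

Now let $d\ge3$, $k=d-1$, and $m=2d-1$. The \emph{odd graph} on $B$ joins disjoint sets and has valency $d$. Its adjacency operator has receptive field $O_k$. By Proposition~\ref{prop:size} and Lemma~\ref{lem:subsets}, the smallest filter for this operator has size $k!\cdot d=d!$. We now allow several layers.

\begin{definition}[Networks]
A \emph{network of depth $t$} with filters $\omega_1,\dots,\omega_t$ sends a section $f_0$ to a section $f_t$, where for each $i$ the value $f_i(c)$ is a prescribed function of $c$, $f_{i-1}(c)$, and $(\omega_i\star f_{i-1})(c)$. These functions and the intermediate equivariant bundles are arbitrary.
\end{definition}

\begin{theorem}[Depth and Size]
\label{thm:depth}
Let $d\ge3$, $t\ge1$, $j=\lceil(d-1)/t\rceil$, and
\[
N=\min\left\{d!,\ \binom{d-1}{j}\binom dj\,j!\right\}.
\]
Every network of depth $t$ for $G=S_{2d-1}$ that computes the adjacency operator of the odd graph has a filter of size at least $N$. Some linear network of depth $t$ with scalar features computes it with filters of size at most $(1+2/d)N$.
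\end{theorem}

\begin{proof}
Put $a_i=s(O_i)=\binom ki\binom{k+1}i\,i!$, so that $N=\min\{a_j,a_k\}$. The ratio
\begin{equation}
\label{eq:ratio}
\frac{a_{i+1}}{a_i}=\frac{(k-i)(k+1-i)}{i+1}
\end{equation}
decreases with $i$. Hence $a_i\ge N$ for $j\le i\le k$.

Suppose all filters have size less than $N$. Then $\omega_i(x,b)\ne0$ implies $\partial(b,x.b)\le j-1$, and by \eqref{eq:omega} the same holds at every point of $B$. So the output at $b$ depends only on inputs within distance $t(j-1)<k$. But the neighbors of $b$ in the odd graph are at distance $k$. This proves the lower bound.

One layer of size $d!$ always suffices. For the upper bound it therefore remains to achieve $(1+2/d)a_j$ when $t\ge2$. Let $(D_if)(c)$ be the sum of $f$ over the points at distance $i$ from $c$. For $1\le i<k$ we have the usual recurrence of the Johnson scheme \citep[Sections 4.1 and 9.1]{BCN},
\[
D_1D_i=(k-i+1)(k-i+2)\,D_{i-1}+i(m-2i)\,D_i+(i+1)^2D_{i+1}.
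\]
Thus $D_k$ is a polynomial of degree $k$ in $D_1$. Up to a scalar, it is the characteristic polynomial of a real tridiagonal matrix with positive entries next to the diagonal. Such a matrix is similar to a symmetric one, so all roots are real.

Grouping the linear factors, we write $D_k$ as a product of $t$ real polynomials in $D_1$ of degree at most $j$. By Proposition~\ref{prop:size}, each has a filter of size at most $a_0+\dots+a_j$. For $i<j\le\lceil k/2\rceil$ the ratio \eqref{eq:ratio} is at least $(k+3)/2$. So this sum is at most $a_j(k+3)/(k+1)=(1+2/d)a_j$.
\end{proof}

In particular, filters of size polynomial in $d$ force the depth to grow linearly in $d$, although the operator reads only $d$ values at each point.

\section{Primitive Actions}

We now show that actions on subsets are the worst among primitive actions. All implied constants are absolute. We use two known results, both of which depend on the classification of finite simple groups.

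\begin{theorem}[O'Nan--Scott, see \citealp{LPS}]
\label{thm:ONS}
Let $G\le\Sym(B)$ be primitive of degree $n$. Then the socle of $G$ has order at most $n^2$, or
\begin{equation}
\label{eq:product}
B=B_0^r\qquad\text{and}\qquad T^r\le G\le K\wr S_r
\end{equation}
in the product action, where $r\ge1$ and $K\le\Sym(B_0)$ is an almost simple primitive group with socle $T$.
\end{theorem}

The first alternative collects the affine, twisted wreath, and diagonal types, including product actions built from diagonal ones. The next statement follows from the bound on base sizes of \citet{LS}. For this formulation and the later work giving the constant $7$, see \citet[Section 1]{B}.

\begin{theorem}
\label{thm:standard}
Let $K\le\Sym(B_0)$ be almost simple and primitive with socle $T$. Then $|K|\le|B_0|^7$, or one of the following holds.
\begin{enumerate}[(a)]
\item $K$ is $A_m$ or $S_m$ acting on $k$-subsets, where $1\le k<m/2$.
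\item $K$ is $A_m$ or $S_m$ acting on partitions into $p\ge2$ parts of equal size $a\ge2$.
\item $T$ is classical and $B_0$ is an orbit of subspaces or pairs of subspaces of its natural module, or $T=\mathrm{Sp}_m(q)$ with $q$ even and with point stabilizer $\mathrm O_m^\pm(q)$.
\end{enumerate}
\end{theorem}

We say that $G$ has \emph{subset type} or \emph{partition type} if \eqref{eq:product} holds with $K$ as in (a) or (b), respectively.

\subsection{Reduction to Almost Simple Groups}

For $K$ as above, let $\sigma(K)$ be the least cardinality of a cover of $B_0$ that is contained in $T$. Such covers exist, since $T$ is normal and transitive.

\begin{lemma}
\label{lem:reduction}
If \eqref{eq:product} holds, then $s(G)\le\sigma(K)^r$. In cases (a) and (b) we have $\sigma(K)\le m^2s(S_m)$, where $S_m$ acts on $B_0$.
\end{lemma}

\begin{proof}
Take $b=(b_0,\dots,b_0)$, so that $H\le K_{b_0}\wr S_r$. If $\Omega\subseteq T$ is a cover of $B_0$, then $\Omega^r\subseteq G$ is a cover of $B$.

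For the second claim, let $\Omega$ be a cover for $S_m$, and let $Z$ be the non-empty set of transpositions fixing $b_0$. Then $(\Omega\cup\Omega Z)\cap A_m$ is a cover for $K$ with at most $m^2|\Omega|$ elements.
\end{proof}

\begin{theorem}[Order of Magnitude]
\label{thm:magnitude}
For a primitive group $G$ of degree $n$ we have
\[
\ln s(G)=
\begin{cases}
\Theta(rk\ln m)&\text{if $G$ has subset type,}\\
\Theta(rm\ln m)&\text{if $G$ has partition type,}\\
\Theta(\ln n)&\text{otherwise.}
\end{cases}
\]
\end{theorem}

\begin{proof}
We always have $s(G)\ge n$, and the socle is a cover. So the third case follows from Theorems~\ref{thm:ONS} and~\ref{thm:standard}, Lemma~\ref{lem:reduction}, and the polynomial bound for case (c) proved in Lemma~\ref{lem:classical}. The other two upper bounds follow from $\sigma(K)\le m^2M(m,k)\le m^{k+2}$ and $\sigma(K)\le m!$, respectively.

For the two remaining lower bounds we may assume $m\ge256$, since $s(G)\ge n\ge2^r$. Put $\rho=2k$ for subsets and $\rho=m/3$ for partitions. There are $b_0,c_0\in B_0$ such that every permutation taking $b_0$ to $c_0$ moves at least $\rho$ points. For subsets, take two disjoint sets. For partitions, divide $\mathbb Z/m$ into intervals of length $a$ and shift these by $\lfloor a/2\rfloor$. A part of the first partition then meets a part of the second in at most $2a/3$ points.

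Suppose $y\in S_m$ moves exactly $v\ge\rho$ points. On these points, an element centralizing $y$ is determined by the images of one point from each cycle. So the centralizer has order at most $(m-v)!\,v^{v/2}$. As $m!/(m-v)!\ge(m/e)^v$, we obtain
\[
|y^{A_m}|\ge\tfrac12(\sqrt m/e)^v\ge\tfrac12m^{v/4}\ge m^{\rho/8}.
\]

Now let $x=(x_1,\dots,x_r)\pi\in G$ take $(b_0,\dots,b_0)$ to $(c_0,\dots,c_0)$. The index of its centralizer in $A_m^r$ is a product over the cycles of $\pi$. A fixed coordinate $i$ contributes $|x_i^{A_m}|\ge m^{\rho/8}$. On a cycle of length $u\ge2$, a centralizing element is determined by one coordinate. Such a cycle contributes at least $|A_m|^{u-1}\ge m^{mu/4}$. Hence $|x^G|\ge m^{r\rho/8}$. A smallest cover contains $x^H$ for one such $x$, and so
\[
s(G)^2\ge n\,|x^H|\ge|x^G|\ge m^{r\rho/8}.\qedhere
\]
\end{proof}

\begin{remark}
Even in the third case there is no subquadratic bound. Let $\mathrm{PGL}_2(q)$ act on the projective line, with $b=\infty$ and $x.b=0$. Then $C_H(x)$ fixes $\infty$, $0$, and $x.0$. It is trivial unless $x$ has the form $z\mapsto\alpha/z$, in which case it consists of the maps $z\mapsto\pm z$. So $s(G)=1+q(q-1)/\gcd(2,q-1)$.
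\end{remark}

\subsection{The Worst Case}

Let $\ell(n)$ be the least integer with $\binom{2\ell(n)}{\ell(n)}\ge n$. Then
\begin{equation}
\label{eq:ell}
\log_4n\le\ell(n)\le\log_4n+O(\ln\ln n)\qquad(n\to\infty).
\end{equation}
The numerical estimates needed below are proved in Appendix~\ref{sec:estimates}.

\begin{theorem}[Primitive Groups]
\label{thm:primitive}
Let $n\to\infty$ and $\ell=\ell(n)$. The maximum of $s(G)$ over primitive groups of degree at most $n$ is
\[
\ell!\,\exp\big(2\sqrt\ell+O(\ln\ell)\big)=n^{(1/2+o(1))\log_2\log_2n}.
\]
For large $n$ it is attained only by alternating or symmetric groups acting on subsets.
\end{theorem}

\begin{proof}
Let $k=\ell-2$. The action of $S_{2k+1}$ on $k$-subsets has degree less than $\binom{2\ell-2}{\ell-1}<n$. Lemmas~\ref{lem:subsets} and~\ref{lem:M}(i) give the lower bound.

If $G$ is $A_m$ or $S_m$ acting on subsets, the upper bound follows from Lemmas~\ref{lem:subsets}, \ref{lem:reduction}, and~\ref{lem:M}(ii). Since $\ell(n)$ is non-decreasing, it now suffices to show that every other primitive group of large degree $n$ satisfies $s(G)\le\ell!$.

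Any fixed power of $n\le4^\ell$ is eventually less than $\ell!$. So by Theorem~\ref{thm:magnitude} we may assume that $G$ has subset or partition type. For partition type with $r=1$ we apply Lemmas~\ref{lem:reduction} and~\ref{lem:partitions}.

Finally let $r\ge2$. Put $n_0=|B_0|$, $\lambda_0=\log_4n_0$, and $\lambda=r\lambda_0=\log_4n$. Lemmas~\ref{lem:reduction}, \ref{lem:M}(ii), and~\ref{lem:partitions}, together with \eqref{eq:ell} and Stirling's formula, give
\[
\ln\sigma(K)\le\lambda_0\ln\lambda_0-\lambda_0+O\big(\sqrt{\lambda_0}\big)\le\lambda_0\ln(2\lambda_0)-\lambda_0
\]
once $n_0$ exceeds an absolute constant $C$. In that case
\[
\ln s(G)\le r\ln\sigma(K)\le\lambda\ln\lambda-\lambda\le\ln\ell!.
\]
If $n_0\le C$, then $s(G)\le(n_0!)^r\le n^C\le\ell!$ for large $n$.
\end{proof}

\section{Other Transitive Actions}

Without primitivity the faint constraint may save much less. Let $p$ be prime and $m\ge2$, and let $S_m\wr C_p$ act on $p$ blocks of $m$ points each.

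\begin{lemma}
\label{lem:wreath}
For $G=S_m\wr C_p$ we have $s(G)\ge(m!)^{p-1}$. Moreover, if the output of a network at $b$ depends on an input outside the block of $b$, then one of its filters has size at least $(m!)^{p-1}$, whatever the depth.
\end{lemma}

\begin{proof}
Let $\Delta$ be the block of $b$ and suppose $x.b\notin\Delta$. As $p$ is prime, $x$ permutes the blocks in a single cycle. Let $Y\cong S_m^{p-1}$ be the subgroup of $H$ fixing $\Delta$ pointwise. If $h\in Y$ commutes with $x$, then its fixed points form an $x$-invariant set containing $\Delta$, so $h=1$. Hence $|x^H|\ge(m!)^{p-1}$. This proves the first claim. It also shows that a smaller filter reads only within blocks, and so does any network made of such filters.
\end{proof}

To show that these examples are asymptotically the worst, we use two known facts. A primitive group of degree $m$ not containing $A_m$ has order less than $4^m$ \citep{PS}. Further, let $T$ be a non-abelian simple group. Then a subgroup of $T^p$ that projects onto every factor is a direct product of diagonal copies of $T$, one for each class of a uniquely determined partition of the factors \citep{S}. The first half of the following proof is the standard way to combine these facts.

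\begin{lemma}
\label{lem:large}
Let $G$ be transitive of degree $n$ with $|G|>4^nn^{n/2}$. Then $n=mp$ for some $m\ge5$ and $p\ge1$ such that $A_m^p\le G\le S_m\wr S_p$ and
\[
s(G)\le2n^3\,(m!)^{p-1}\,p!.
\]
\end{lemma}

\begin{proof}
Let $\Delta\ni b$ be a minimal block of size $m\ge2$, possibly $B$ itself, and let $p=n/m$. The stabilizer of $\Delta$ induces a primitive group $P$ on $\Delta$. We have $|G|\le|P|^pp!$ and $p!\le p^{n/2}$, so $|P|>4^m$. Hence $m\ge5$ and $P\ge A_m$.

The normal subgroup $N=G\cap A_m^p$ satisfies
\[
|N|\ge\frac{|G|}{2^pp!}>m^{n/2}\ge|A_m|^{p/2}.
\]
In particular $N\ne1$, so $N$ induces $A_m$ on every block. It is therefore a product of diagonal subgroups. As $G$ is transitive on the blocks, these all involve the same number $u$ of blocks. Then $|N|=|A_m|^{p/u}$ forces $u=1$. Thus $A_m^p\le G$.

We claim that for each $c\in B$ there is $x\in G$ with $x.b=c$ and $|C_H(x)|\ge(m-3)!/2$. For $c\in\Delta$, take the identity or a $3$-cycle in $\Delta$. Otherwise choose $g\in G$ with $g.b=c$, and let $v\ge2$ be the length of the cycle of $g$ on blocks that contains $\Delta$. For $y\in\Alt(\Delta)$ the element $x=yg$ satisfies $x.b=c$ and $x^v|_\Delta=y\,g^v|_\Delta$. Choose $y$ so that this restriction is the identity or a transposition. Let $\Delta'\subseteq\Delta\setminus\{b\}$ consist of $m-3$ of its fixed points. Then the elements
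\[
\prod_{i=0}^{v-1}x^ihx^{-i},\qquad h\in\Alt(\Delta'),
\]
are distinct, lie in $H$, and commute with $x$. This proves the claim. The union of the $n$ classes so obtained is a cover, and hence
\[
s(G)\le\frac{2n|H|}{(m-3)!}\le\frac{2m^3|G|}{m!}\le2n^3(m!)^{p-1}p!.\qedhere
\]
\end{proof}

\begin{theorem}[Transitive Groups]
\label{thm:transitive}
As $n\to\infty$, the maximum of $s(G)$ over transitive permutation groups of degree at most $n$ is
\[
\exp\big(n(\ln n-\ln\ln n-2+o(1))\big)=\frac{n!}{((e+o(1))\ln n)^n}.
\]
\end{theorem}

\begin{proof}
Put $L=\ln n$. For $1\le p\le n/L^2$ and $m=\lfloor n/p\rfloor$, Stirling's formula gives, uniformly in $p$,
\begin{equation}
\label{eq:stirling}
\frac{(p-1)\ln m!}{n}=L-1-\varphi(p)+o(1),
\qquad
\varphi(p)=\ln p+\frac{L-\ln p-1}{p}.
\end{equation}
By the prime number theorem there is a prime $p\sim L$. For it, $\varphi(p)=\ln L+1+o(1)$. So Lemma~\ref{lem:wreath} gives the lower bound.

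The claimed bound is eventually increasing, so for the upper bound we may assume that $G$ has degree exactly $n$. Since $s(G)\le|G|$, we may also assume $|G|>L^{2n}n^{n/2}$. Then Lemma~\ref{lem:large} applies, and $|G|\le m^nn^{n/2}$ shows that $m>L^2$. Hence $p\le n/L^2$ and $\ln(2n^3p!)=o(n)$.

By \eqref{eq:stirling} it remains to show $\varphi(p)\ge\ln L+1-o(1)$. If $p\ge L^2$, then $\varphi(p)\ge2\ln L$. Otherwise, with $L'=L-2\ln L-1$, we have
\[
\varphi(p)\ge\ln p+L'/p\ge\ln L'+1=\ln L+1-o(1).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bocchi et al.(2023)]{BBBFQ}
Bocchi, G., Botteghi, S., Brasini, M., Frosini, P., \& Quercioli, N. 2023. On the finite representation of linear group equivariant operators via permutant measures. \emph{Ann. Math. Artif. Intell.}, 91, 465--487.

\bibitem[Brouwer et al.(1989)]{BCN}
Brouwer, A. E., Cohen, A. M., \& Neumaier, A. 1989. \emph{Distance-Regular Graphs}. Springer.

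\bibitem[Burness(2018)]{B}
Burness, T. C. 2018. On base sizes for almost simple primitive groups. \emph{J. Algebra}, 516, 38--74. arXiv:1803.10955.

\bibitem[Cameron(1981)]{C}
Cameron, P. J. 1981. Finite permutation groups and finite simple groups. \emph{Bull. London Math. Soc.}, 13, 1--22.

\bibitem[Cohen \& Welling(2016)]{CW}
Cohen, T., \& Welling, M. 2016. Group equivariant convolutional networks. \emph{Proc. ICML}, PMLR 48, 2990--2999.

\bibitem[Cohen et al.(2019)]{CGW}
Cohen, T., Geiger, M., \& Weiler, M. 2019. A general theory of equivariant CNNs on homogeneous spaces. \emph{Advances in Neural Information Processing Systems}, 32.

\bibitem[Fluhr(2026)]{F}
Fluhr, B. 2026. Group cross-correlations with faintly constrained filters. arXiv:2601.00045.

\bibitem[Kleidman \& Liebeck(1990)]{KL}
Kleidman, P., \& Liebeck, M. W. 1990. \emph{The Subgroup Structure of the Finite Classical Groups}. Cambridge University Press.

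\bibitem[Kondor \& Trivedi(2018)]{KT}
Kondor, R., \& Trivedi, S. 2018. On the generalization of equivariance and convolution in neural networks to the action of compact groups. \emph{Proc. ICML}, PMLR 80, 2747--2755.

\bibitem[Liebeck \& Shalev(1999)]{LS}
Liebeck, M. W., \& Shalev, A. 1999. Simple groups, permutation groups, and probability. \emph{J. Amer. Math. Soc.}, 12, 497--520.

\bibitem[Liebeck et al.(1988)]{LPS}
Liebeck, M. W., Praeger, C. E., \& Saxl, J. 1988. On the O'Nan--Scott theorem for finite primitive permutation groups. \emph{J. Austral. Math. Soc. Ser. A}, 44, 389--396.

\bibitem[Ortjohann(2019)]{O}
Ortjohann, L. C. 2019. \emph{Invariant transversals in finite groups}. Master's thesis, RWTH Aachen. arXiv:2005.01380.

\bibitem[Praeger \& Saxl(1980)]{PS}
Praeger, C. E., \& Saxl, J. 1980. On the orders of primitive permutation groups. \emph{Bull. London Math. Soc.}, 12, 303--307.

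\bibitem[Scott(1980)]{S}
Scott, L. L. 1980. Representations in characteristic $p$. \emph{Proc. Sympos. Pure Math.}, 37, 319--331.

\end{thebibliography}

\appendix

\section{Covers for Classical Groups}

A classical group acting on subspaces can have superpolynomial order. Nevertheless, the elements that differ from the identity by a map of small rank already reach every point.

\begin{lemma}
\label{lem:classical}
In case (c) of Theorem~\ref{thm:standard} we have $\sigma(K)\le n^{O(1)}$, where $n=|B_0|$.
\end{lemma}

\begin{proof}
Let $V=\mathbb F_q^m$ be the natural module, so $q$ is a square in the unitary case. As usual, $q$ is odd for orthogonal groups of odd dimension. We have $|T|\le q^{m^2}$, and the minimal permutation degrees give $n\ge q^{m/8}$ \citep[Table 5.2.A]{KL}. So we may assume $m\ge100$. Let $I$ be the isometry group of $V$, which is $\mathrm{GL}(V)$ in the linear case. Let $S$ be its derived subgroup, so that $T=S/Z(S)$. Fix $b\in B_0$. We will find $k\ge1$ such that
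\begin{enumerate}[(1)]
\item $n\ge q^{km/5}$, and
\item for each $g\in S$ there is $x\in S$ with $x.b=g.b$ and $\rk(x-1)\le12k$.
\end{enumerate}
This suffices. Indeed, at most $q^{24km}$ matrices have rank at most $12k$. The elements of $S$ with $\rk(x-1)\le12k$ project to a normal subset of $T$, which has at most $|\mathrm{Out}(T)|\le2m\log_2q\le q^m$ conjugates under $K$. Their union is a cover with at most $q^{25km}\le n^{125}$ elements.

\emph{Quadratic forms.} Suppose $T=\mathrm{Sp}_m(q)$ with $q$ even and stabilizer $\mathrm O^\pm_m(q)$. Then $B_0$ is the set of quadratic forms of one type whose polar form is the symplectic form $\beta$. As $n=q^{m/2}(q^{m/2}\pm1)/2$, we have (1) with $k=1$. Two such forms differ by $\beta(-,v)^2$ for some $v\in V$. Choose a non-degenerate plane $W\ni v$. The forms agree on $W^\perp$ and have the same type, so their restrictions to $W$ are isometric. This gives (2) with $x\in\mathrm{Sp}(W)$.

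\emph{Subspaces.} Now let $b=\{U_1,U_2\}$, allowing $U_1=U_2$. If $V$ carries a form, then by maximality of $K_b$ we may take each $U_i$ to be totally singular, non-degenerate, or a non-singular line \citep[Sections 4.1 and 4.2]{KL}. Let $k$ be the larger of the two numbers $\min\{\dim U_i,m-\dim U_i\}$. By the order formulas for these stabilizers, the $S$-orbit of the corresponding subspace has at least $q^{k(m-2)/4}$ elements. (The extreme case is that of totally singular subspaces of an orthogonal space, where the leading exponent is $k(2m-3k-1)/2$.) Hence $n\ge\frac12q^{k(m-2)/4}\ge q^{km/5}$, which is (1). For (2) we may assume $m>12k$, since otherwise $x=g$ will do.

Suppose $V$ carries a form. Replace $U_i$ by $U_i^\perp$ if $\dim U_i>m/2$, and let $X=U_1+U_2$. Then $X+gX$ has dimension at most $4k$, so it lies in a non-degenerate subspace $W$ of dimension at most $8k$. By Witt's lemma, $g|_X$ extends to an isometry of $W$. Extend this by the identity on $W^\perp$ to $y\in I$. Choose a non-degenerate $4$-space $W_1\le W^\perp$. Its isometry group maps onto $I/S$, because it realizes all values of the determinant and, in the orthogonal case, of the spinor norm or Dickson invariant. So $x=yz\in S$ for some isometry $z$ of $W_1$. We have $x|_X=g|_X$ and $\rk(x-1)\le8k+4$, which gives (2).

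Finally suppose $S=\mathrm{SL}(V)$. Among $U_1,U_2,gU_1,gU_2$, let $X$ be the sum of those of dimension at most $m/2$, and let $Y$ be the intersection of the others. Then $\dim X+\operatorname{codim}Y\le4k$. Let $W'$ be a complement to $X\cap Y$ in $Y$, and let $W\ge X$ be a complement to $W'$ in $V$. Then $\dim W\le4k$, and each of the four subspaces lies in $W$ or contains $W'$. The pairs $(U_1\cap W,U_2\cap W)$ and $(gU_1\cap W,gU_2\cap W)$ therefore have the same dimensions, and so do their intersections. Hence some $y\in\mathrm{GL}(W)$ takes the first pair to the second. Choose $z\in\mathrm{GL}(W')$ with $\det z=(\det y)^{-1}$ and $\rk(z-1)\le1$. Then $x=y\oplus z$ satisfies (2).
\end{proof}

\section{Estimates for Subsets and Partitions}
\label{sec:estimates}

\begin{lemma}
\label{lem:M}
\begin{enumerate}[(i)]
\item As $k\to\infty$, we have $M(2k+1,k)\ge k!\exp(2\sqrt k-O(\ln k))$.
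\item Let $1\le k<m/2$, $n=\binom mk$, and $\ell=\ell(n)$. Then
\[
m^2M(m,k)\le\ell!\,\exp\big(2\sqrt\ell+O(\ln\ell)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $i=\lfloor\sqrt k\rfloor\ge2$. We have $k-i\ge i(i-1)$ and $i!\le e\sqrt i\,(i/e)^i$. So the summand with $j=k-i$ is at least
\[
\binom ki^2(k-i)!\ \ge\ k!\,\frac{(k-i)^i}{(i!)^2}\ \ge\ k!\,\frac{e^{2i}}{4e^2i}.
\]

(ii) We may assume that $\ell$ is large. Write $m=2k+u$ and $M=M(m,k)$. We have $\ell>k$ and $n\le\binom{2\ell}\ell\le4^{\ell-k}\binom{2k}k$, so
\[
4^{\ell-k}\ge\prod_{i=1}^u\frac{2k+i}{k+i}.
\]
Each factor is at least $\max\{1,2e^{-u/k}\}$, and those with $i\le k$ are at least $3/2$. Therefore
\begin{equation}
\label{eq:gap}
\ell-k\ge\frac u2-\frac{u^2}k
\qquad\text{and}\qquad
\ell-k\ge\frac{\min\{u,k\}}4.
\end{equation}
If $\ell-k\ge5\ell/\ln\ell$, then for large $\ell$
\[
m^2M\le n^3k!\le64^\ell\,(e/\ell)^{\ell-k}\,\ell!\le\ell!.
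\]
Otherwise $k\sim\ell$, and \eqref{eq:gap} gives $u=O(k/\ln k)$ and $m=O(\ell)$.

For every $z>0$ we have $\binom{k+u}j\le(1+z)^{k+u}z^{-j}$, and hence
\[
M=k!\sum_{j=0}^k\frac1{(k-j)!}\binom{k+u}j\le k!\,z^u\exp\Big(z+\frac{k+u}z\Big).
\]
Take $w=\max\{1,u/\sqrt k\}$ and $z=\sqrt k/w$. Using $\ell!\ge k!\,k^{\ell-k}$ and the first inequality of \eqref{eq:gap}, we obtain
\[
\ln\frac M{\ell!}\le\sqrt k\,\big(w^{-1}+w-w\ln w\big)+w^2(1+\ln k).
\]
Since $w=O(\sqrt k/\ln k)$, the last term is $O(w\sqrt k)$. So the right-hand side is negative unless $w=O(1)$. In that case it is at most $2\sqrt k+O(\ln k)$, because $w^{-1}+w-w\ln w$ decreases for $w\ge1$ and equals $2$ at $w=1$.
\end{proof}

\begin{lemma}
\label{lem:partitions}
Let $S_m$ act on the $n$ partitions of $m=ap$ points into $p\ge2$ parts of size $a\ge2$. If $n$ is large, then $m^2s(S_m)\le\ell(n)!$.
\end{lemma}

\begin{proof}
Let $\lambda=\log_4n$, and note that $m\to\infty$ with $n$. By \eqref{eq:ell} it suffices to show $\ln(m^2s(S_m))\le0.9\,\lambda\ln\lambda$ for large $n$. For $p\ge70$ we have
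\[
n=\prod_{i=1}^p\binom{ia-1}{a-1}\ge(p!)^{a-1}\ge(p/e)^{m/2}\ge5^m.
\]
For $p<70$, Stirling's formula gives $n=p^{m-o(m)}$. So if $p\ge5$, then $m\le0.87\lambda$ for large $n$, and the bound $s(S_m)\le m!$ is enough.

Now let $p\le4$. Match the parts of two partitions at random. The expected number of points lying in a matched pair of parts is $m/p$. Hence some permutation that moves at most $(1-1/p)m$ points takes one partition to the other. For $p=2$ it can be chosen as a product of at most $m/4$ disjoint transpositions. In each case the permutations described form a cover with at most $2^mm^{\gamma m}$ elements, where $\gamma=1/4,\ 2/3,\ 3/4$ for $p=2,3,4$, respectively. The claim follows because $\gamma/\log_4p<0.85$ in all three cases.
\end{proof}

\end{document}
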